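# The Price of Removing the Simplex Constraint in Simplicial Branch-and-Bound for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study a bound proposed by Kuno and Nagai for minimizing a concave function of $r$ variables. It minimizes the convex envelope on a simplex over the whole feasible polytope, instead of over the part lying in the simplex. We ask how many more simplices this requires when the subdivision is chosen in the best possible way. Suppose that the usual bound certifies $\epsilon$-optimality on a tree with $N+1$ leaves. Then the relaxed bound does so on a triangulation with $\exp(O(\min\{N,\ r\log(2+N/r)\}))$ simplices, though this triangulation need not arise from successive splitting. For $r\ge3$, this estimate is best possible up to the constant in the exponent. For trees of midpoint bisections with $r\ge 2N$, the worst case is exactly $2^N$. For fixed $r\ge3$, its order lies between $N^{\lfloor r/3\rfloor}$ and $N^{\lceil r/2\rceil}$. The lower bounds hold for analytic strictly concave functions, for every rule of subdividing the customary initial simplex, and in the presence of the Lagrangian tightening of Kuno and Nagai.

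**Key words:** Global optimization, concave minimization, simplicial algorithm, linear programming relaxation, regular triangulation, tree size.

## 1 Introduction

In this paper, we compare two bounding operations in the simplicial branch-and-bound algorithm [3, 4] for minimizing a concave function $f$ on a polytope $X\subset\mathbb{R}^r$. Given a simplex $\Delta$, the standard algorithm interpolates $f$ at the vertices of $\Delta$ by an affine function $g_\Delta$ and minimizes $g_\Delta$ over $X\cap\Delta$. Kuno and Nagai first replaced $\Delta$ in this linear program by a box [6], and then removed it altogether [7]. After the removal, every linear program has the feasible set $X$. Each can start from the preceding optimal basis and keeps any network structure of the original problem. They compensated for the weaker bound by a Lagrangian procedure and reported good computational results.

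This raises a natural question. *If the standard bound proves optimality with few simplices, how many does the relaxed bound need?* Since the two bounds may prefer different subdivisions, we allow the relaxed bound any subdivision of the initial simplex. Related studies have established convergence under particular subdivision rules [5, 7, 8], or have compared bounds on a single subproblem [2, 9]. To our knowledge, no estimate of this loss has been given in either direction.

Suppose that the standard bound succeeds on a tree with $N+1$ leaves. Our answer is as follows.

- The relaxed bound succeeds on a triangulation with at most $3^N$ simplices, and with $O(N^{\lceil r/2\rceil})$ simplices for fixed $r$. If the tree consists of midpoint bisections, $2^N$ simplices suffice (Theorem 3.2). The triangulation need not be the set of leaves of a tree.
- If $r\ge2N$, then $2^N$ simplices can be necessary, even when the tree consists of midpoint bisections (Theorem 4.3).
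- If $r\ge3k$ and $N+1=2kn$, then $n^k$ simplices can be necessary (Theorem 4.4).

For $r\ge3$, these results determine the logarithm of the worst case up to an absolute constant factor (Corollary 4.5). Both lower bounds apply to the complete algorithm of [7], with any subdivision rule. That algorithm switches from $g_\Delta$ to a tangent function when an edge becomes shorter than a threshold. The instance of Theorem 4.3 is scaled according to this threshold, whereas that of Theorem 4.4 works for all thresholds at once.

The upper bounds combine concave polyhedral underestimation [4, Chapter VI] with standard tools for triangulations [1]. Our main contribution is the lower bounds. They rest on the observation that simplices covering a face of the initial simplex cannot choose their slope along that face when $f$ is affine on it.

In Section 2, we define the certificates produced by the two algorithms. In Section 3, we prove the upper bounds. In Section 4, we construct the hard instances. In Section 5, we show that, under a growth condition on $f$, the loss disappears if simplices may overlap and leave the initial simplex.

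## 2 Problem settings and two kinds of certificates

As in [7], we consider

$$
\mathrm{P}\ \left|\ \begin{array}{ll}\text{minimize}& f(\mathbf{x})\\ \text{subject to}& \mathbf{x}\in X=\{\mathbf{x}\in\mathbb{R}^r\mid \exists\mathbf{y},\ \mathbf{Ax}+\mathbf{By}=\mathbf{b},\ (\mathbf{x},\mathbf{y})\ge\mathbf{0}\},\end{array}\right.
$$

where $X$ is nonempty and bounded. Every polytope in the nonnegative orthant has such a description. Let $\mathbf{e}$ be the all-ones vector and $\mathbf{e}_j$ the $j$th unit vector. We assume $v=\max\{\mathbf{e}^{\mathsf T}\mathbf{x}\mid\mathbf{x}\in X\}>0$, and take the initial simplex

$$\Delta^1=\operatorname{conv}\{\mathbf{0},v\mathbf{e}_1,\dots,v\mathbf{e}_r\}.$$

The function $f$ is concave and continuously differentiable on an open convex set containing $\Delta^1$. We denote the optimal value by $z^*$.

An *instance* is a triple $(f,X,\epsilon)$ with a tolerance $\epsilon>0$. We call it *smooth* if $f$ is real analytic and strictly concave on $\mathbb{R}^r$, and all components of all points of $X$ are positive.

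A *cell* is an $r$-simplex contained in $\Delta^1$. For a cell $\Delta$, let $g_\Delta$ be the affine function that agrees with $f$ at its vertices. Then $g_\Delta\le f$ on $\Delta$. The standard and relaxed bounds are

$$w^\circ(\Delta)=\min_{X\cap\Delta}g_\Delta,\qquad \widetilde w(\Delta)=\min_{X}g_\Delta,$$

where a minimum over the empty set is $+\infty$.

### 2.1 Standard certificates

To *split* a cell, we choose a point in the relative interior of a face with $m\ge2$ vertices. We then form $m$ children by substituting this point for each of those vertices in turn. This includes $\omega$-subdivision. The case $m=2$ is an *edge split*, and it is a *midpoint bisection* if the point is the midpoint of the edge. A *tree* is obtained from $\Delta^1$ by finitely many splits.

A tree is a *standard certificate* if every leaf $\Delta$ satisfies

$$w^\circ(\Delta)\ge z^*-\epsilon .$$

Every terminating run of the standard algorithm produces one. Conversely, the standard algorithm can discard all these leaves once its incumbent is optimal.

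### 2.2 Relaxed covers

Let $t_\Delta$ be the affine function tangent to $f$ at the centroid of $\Delta$. Algorithm REVISED_SBB of [7] has a threshold $\delta>0$. It sets $\theta=g_\Delta$ if all edges of $\Delta$ have length at least $\delta$. Otherwise, $\theta$ is $t_\Delta$ lowered by a constant so that $\theta\le f$ on $\Delta$.

The algorithm minimizes $\theta$ over $X$. This gives an optimal solution $\widetilde{\mathbf{x}}$, a dual optimal solution $\widetilde{\boldsymbol\lambda}$ for the equality constraints, and the set

$$G=\{\mathbf{x}\in\mathbb{R}^r\mid\theta(\mathbf{x})\ge\theta(\widetilde{\mathbf{x}})\}.$$

For the incumbent value $\bar z\ge z^*$, the cell is discarded in any of three cases:

1. $\theta(\widetilde{\mathbf{x}})\ge\bar z-\epsilon$;
2. $\Delta\cap G=\emptyset$;
3. $f(\mathbf{x})-\widetilde{\boldsymbol\lambda}^{\mathsf T}(\mathbf{Ax}-\mathbf{b})\ge\bar z-\epsilon$ for all $\mathbf{x}\in\Delta\cap G$.

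We will prove our lower bounds against a single, more generous test. An affine function $\theta$ *clears* a cell $\Delta$ if

$$\mathbf{x}\in\Delta,\quad \theta(\mathbf{x})\ge\min_X\theta\quad\Longrightarrow\quad f(\mathbf{x})\ge z^*-\epsilon. \tag{2.1}$$

Adding a constant to $\theta$ does not affect this condition. Note that $g_\Delta$ clears $\Delta$ whenever $\widetilde w(\Delta)\ge z^*-\epsilon$.

A *relaxed cover* is a finite family of cells with union $\Delta^1$, in which each cell $\Delta$ is cleared by $g_\Delta$ or by $t_\Delta$. The cells may overlap. The cover has *threshold* $\delta$ if $g_\Delta$ clears every member $\Delta$ whose edges all have length at least $\delta$.

**Proposition 2.1** *Suppose that REVISED_SBB terminates on a smooth instance, with any rules for selecting and splitting cells. Then the discarded cells form a relaxed cover with threshold $\delta$.*

*Proof:* The discarded cells cover $\Delta^1$. In case 1, condition (2.1) follows from $\theta\le f$ on $\Delta$. In case 2, it is vacuous.

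Consider case 3. Since $\widetilde{\mathbf{x}}>\mathbf{0}$, complementary slackness gives $\mathbf{A}^{\mathsf T}\widetilde{\boldsymbol\lambda}=\nabla\theta$. Strong duality gives $\widetilde{\boldsymbol\lambda}^{\mathsf T}\mathbf{b}=(\nabla\theta)^{\mathsf T}\widetilde{\mathbf{x}}$. Hence

$$\widetilde{\boldsymbol\lambda}^{\mathsf T}(\mathbf{Ax}-\mathbf{b})=\theta(\mathbf{x})-\theta(\widetilde{\mathbf{x}})\ge0,\qquad\forall\mathbf{x}\in G,$$

and (2.1) follows. ■

## 3 Upper bounds on the loss

The relaxed bound may fail on the leaves of a standard certificate, because $g_\Delta$ may be too low outside $\Delta$. We repair this by reconnecting the vertices. The following observation underlies concave polyhedral underestimation [4, Chapter VI].

**Lemma 3.1** *Let $V$ be the set of vertices of the leaves of a standard certificate. There is a triangulation of $\Delta^1$ with vertices in $V$, each of whose cells satisfies $\widetilde w(\Delta)\ge z^*-\epsilon$.*

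*Proof:* The upper faces of $\operatorname{conv}\{(\mathbf{u},f(\mathbf{u}))\mid\mathbf{u}\in V\}$ project to a regular subdivision of $\Delta^1$. Refine it to a triangulation without new vertices [1]. For each resulting cell $\Delta$, the graph of $g_\Delta$ supports the lifted polytope from above. Therefore

$$g_\Delta(\mathbf{u})\ge f(\mathbf{u}),\qquad\forall\mathbf{u}\in V. \tag{3.1}$$

Let $\mathbf{x}\in X$, and let $\Delta'$ be a leaf containing $\mathbf{x}$. By (3.1), we have $g_\Delta\ge g_{\Delta'}$ at the vertices of $\Delta'$, and hence throughout $\Delta'$. Thus

$$g_\Delta(\mathbf{x})\ge g_{\Delta'}(\mathbf{x})\ge w^\circ(\Delta')\ge z^*-\epsilon.$$

■

To count the cells, we use the fact that $V$ was generated by splitting.

**Theorem 3.2** *Suppose that an instance has a standard certificate with $N+1$ leaves. Then $\Delta^1$ has a triangulation with at most*

$$\min\left\{3^N,\ 2\binom{N+1+\lceil r/2\rceil}{\lceil r/2\rceil}\right\} \tag{3.2}$$

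*cells, each satisfying $\widetilde w(\Delta)\ge z^*-\epsilon$. If the certificate consists of midpoint bisections, the triangulation has at most $2^N$ cells.*

*Proof:* Take the triangulation of Lemma 3.1. Suppose that the tree has $s$ splits, made in order at $\mathbf{u}_1,\dots,\mathbf{u}_s$ and having $m_1,\dots,m_s$ children. Then

$$\sum_{i=1}^s(m_i-1)=N,\qquad s\le N.$$

Represent points by their barycentric coordinate vectors with respect to $\Delta^1$. The initial vertices and the split points give a list of $r+1+s$ vectors spanning $\mathbb{R}^{r+1}$, possibly with repetitions.

Each $\mathbf{u}_i$ is a combination of $m_i$ earlier vectors in the list. These $s$ relations are triangular, so they form a basis of the space of linear dependences. Write them as the rows of a matrix $\mathbf{R}$. Its $i$th row has $m_i+1$ nonzero entries.

For a cell, select $r+1$ columns representing its vertices. No nonzero dependence is supported on these columns. Hence the other $s$ columns of $\mathbf{R}$ form a nonsingular matrix, whose determinant has a nonzero term. The complementary set of columns can therefore be specified by choosing one nonzero entry in each row. The number of cells is at most

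$$\prod_{i=1}^s(m_i+1)\le\prod_{i=1}^s3^{m_i-1}=3^N .$$

Next, we use the upper bound theorem for triangulations [1, Section 2.6]. A triangulation of an $r$-polytope with at most $h$ vertices has no more $r$-simplices than the cyclic $(r+1)$-polytope with $h+1$ vertices has facets. For $h=N+r+1$, that number is

$$\binom{N+1+\lceil r/2\rceil}{\lceil r/2\rceil}+\binom{N+1+\lfloor r/2\rfloor}{\lfloor r/2\rfloor}.$$

This proves (3.2).

Finally, suppose that all splits are midpoint bisections, so that $s=N$. Let $\Lambda_i$ be the lattice generated by $\mathbb{Z}^{r+1}$ and $\mathbf{u}_1,\dots,\mathbf{u}_i$. Since $2\mathbf{u}_i\in\Lambda_{i-1}$, the index of $\Lambda_{i-1}$ in $\Lambda_i$ is at most two. Any $r+1$ independent vectors of $\Lambda_N$ thus have a determinant of absolute value at least $2^{-N}$. Every cell therefore has volume at least $2^{-N}\operatorname{vol}(\Delta^1)$, and there are at most $2^N$ cells. ■

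For $r\le2$, the theorem gives at most $2N+4$ cells. In the next section, we will see that no linear estimate holds for $r\ge6$.

## 4 Lower bounds on the loss

The hard instances are easiest to describe with nonsmooth functions. We first explain how to pass from these to smooth instances.

### 4.1 Smoothing and the role of faces

Let $S=\operatorname{conv}\{\mathbf{0},\mathbf{e}_1,\dots,\mathbf{e}_r\}$. A *model* consists of:

- a continuous concave function $f_0$ on $S$ and a polytope $X_0\subset S$;
- a vector $\mathbf{c}>\mathbf{0}$ with $\mathbf{e}^{\mathsf T}\mathbf{c}=1$, and a number $\beta\ge0$;
- a tree $\mathcal T$ with root $S$.

We write $g^0_\Delta$ and $t^0_\Delta$ for the interpolant and tangent formed with $f_0$, and put

$$X_\nu=(1-1/\nu)X_0+(1/\nu)\mathbf{c},\qquad\nu=1,2,\dots.$$

A model must satisfy two conditions:

(a) $\min_{X_0}f_0=0$, and $X_0$ meets the hyperplane $\mathbf{e}^{\mathsf T}\mathbf{x}=1$;

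(b) each leaf $\Delta$ of $\mathcal T$ either misses every $X_\nu$, $\nu\ge1$, or satisfies $g^0_\Delta\ge0$ on $X_0\cap\Delta$.

The limiting form of (2.1) will be

$$\mathbf{x}\in\Delta,\quad f_0(\mathbf{x})<-\beta\quad\Longrightarrow\quad\theta(\mathbf{x})\le\min_{X_0}\theta. \tag{4.1}$$

**Lemma 4.1** *For every model, there are smooth instances $(f_\nu,X_\nu,\epsilon_\nu)$ with initial simplex $S$ and standard certificate $\mathcal T$ such that the following hold for every integer $T$.*

*(i) If infinitely many of them have a relaxed cover with threshold $1/\nu$ and at most $T$ cells, then $S$ is covered by at most $T$ cells, each satisfying (4.1) with $\theta=g^0_\Delta$.*

*(ii) Suppose that $f_0$ is differentiable in the interior of $S$. If infinitely many of them have a relaxed cover with at most $T$ cells, then $S$ is covered by at most $T$ cells, each satisfying (4.1) with $\theta=g^0_\Delta$ or $\theta=t^0_\Delta$.*

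*Proof:* The function $f_0$ is the infimum of its affine majorants. By compactness, it can be approximated uniformly on $S$ by minima of finitely many affine functions $\ell_i$. Such a minimum is in turn the uniform limit on $S$, as $\eta\downarrow0$, of

$$-\eta\log\sum_i\exp(-\ell_i(\mathbf{x})/\eta)-\eta\|\mathbf{x}\|^2. \tag{4.2}$$

These functions are analytic and strictly concave on $\mathbb{R}^r$. Choose $f_\nu$ of this form with $f_\nu\to f_0$ uniformly on $S$. All points of $X_\nu$ are positive, and (a) shows that its initial simplex is $S$.

Let $z_\nu=\min_{X_\nu}f_\nu$, and let $w_\nu$ be the least standard bound among the leaves of $\mathcal T$. Then $w_\nu\le z_\nu$ and $z_\nu\to0$. For a leaf $\Delta$, every accumulation point of points chosen from the sets $X_\nu\cap\Delta$ belongs to $X_0\cap\Delta$. Thus (b) gives $\liminf w_\nu\ge0$. Put

$$\epsilon_\nu=\beta+1/\nu+z_\nu-w_\nu .$$

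Then $\epsilon_\nu>0$, $\epsilon_\nu\to\beta$, and $\mathcal T$ is a standard certificate for every $\nu$.

Now take covers as in (i) or (ii). By repeating cells, assume that each has exactly $T$ members. Pass to a subsequence on which all vertices converge and each member is always cleared by the same type of function.

The $T$ limiting convex hulls cover $S$. Those of dimension less than $r$ have measure zero. The union of the others is closed and has full measure in $S$, so it equals $S$.

Let $\Delta$ be one of these full-dimensional limits. Denote the corresponding cells by $\Delta_\nu$ and their clearing functions by $\theta_\nu$. If the $\theta_\nu$ are interpolants, they converge to $g^0_\Delta$, because the limiting interpolation system is nonsingular. In case (i), we may always take interpolants, since the edge lengths of $\Delta_\nu$ are bounded away from zero.

If the $\theta_\nu$ are tangents in case (ii), they converge to $t^0_\Delta$. Indeed, the centroids converge to an interior point of $S$. Moreover, when differentiable concave functions converge pointwise to a differentiable function on an open convex set, their gradients converge uniformly on compact subsets [11, Theorem 25.7].

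Write $\theta=\lim\theta_\nu$, so that $\min_{X_\nu}\theta_\nu\to\min_{X_0}\theta$. If (4.1) fails, then by continuity some interior point $\mathbf{x}$ of $\Delta$ has $f_0(\mathbf{x})<-\beta$ and $\theta(\mathbf{x})>\min_{X_0}\theta$. For large $\nu$, we obtain

$$\mathbf{x}\in\Delta_\nu,\qquad\theta_\nu(\mathbf{x})>\min_{X_\nu}\theta_\nu,\qquad f_\nu(\mathbf{x})<z_\nu-\epsilon_\nu.$$

This contradicts (2.1). ■

We can give these instances any prescribed tolerance $\epsilon>0$. For $v>0$, put

$$f(\mathbf{x})=(\epsilon/\epsilon_\nu)f_\nu(\mathbf{x}/v),\qquad X=vX_\nu. \tag{4.3}$$

Dilation by $v$ gives a bijection between the standard certificates of the two instances, and likewise between their relaxed covers. It multiplies thresholds by $v$.

The next lemma is the source of both lower bounds.

**Lemma 4.2** *Let finitely many cells cover $S$, and let $F$ be a face of $S$ on which $f_0$ is affine. For a dense set of points $\mathbf{x}\in F$, every cell $\Delta$ of the cover containing $\mathbf{x}$ satisfies $g^0_\Delta=f_0$ on the whole of $F$.*

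*Proof:* Since $\Delta\subset S$, the set $\Delta\cap F$ is a face of $\Delta$. Choose $\mathbf{x}\in F$ outside the finitely many such faces of dimension less than $\dim F$. If $\Delta$ contains $\mathbf{x}$, its vertices in $F$ affinely span the affine hull of $F$. The functions $g^0_\Delta$ and $f_0$ agree at these vertices, and both are affine on $F$. ■

### 4.2 Exact worst case for midpoint bisection

**Theorem 4.3** *Let $N\ge1$, $r\ge2N$, $\epsilon>0$ and $\delta>0$. There is a smooth instance in $\mathbb{R}^r$ with tolerance $\epsilon$ such that:*

*(i) it has a standard certificate consisting of $N$ midpoint bisections of longest edges;*

*(ii) every relaxed cover with threshold $\delta$ has at least $2^N$ cells.*

*Proof:* Let $\mathbf{m}_j=(\mathbf{e}_{2j-1}+\mathbf{e}_{2j})/2$, and set

$$f_0(\mathbf{x})=-\sum_{j=1}^N|x_{2j-1}-x_{2j}|,\qquad X_0=\operatorname{conv}\{\mathbf{m}_1,\dots,\mathbf{m}_N\},\qquad\beta=1/2 .$$

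Condition (a) holds because $f_0=0$ on $X_0$. Choose $\mathbf{c}$ with $c_{2j-1}>c_{2j}$ for $j=1,\dots,N$. Then $x_{2j-1}>x_{2j}$ throughout every $X_\nu$, $\nu\ge1$.

We construct $\mathcal T$ as follows. For $j=1,\dots,N$, bisect the edge joining $\mathbf{e}_{2j-1}$ and $\mathbf{e}_{2j}$ in the current cell, and continue with the child on which $x_{2j-1}\ge x_{2j}$. Each bisected edge has length $\sqrt2$, the diameter of $S$. The $N$ children left behind miss every $X_\nu$, $\nu\ge1$. On the last cell, $f_0$ is linear and equals its interpolant. Thus (b) holds.

Consider a finite cover of $S$ by cells satisfying (4.1) with $\theta=g^0_\Delta$. For each of the $2^N$ selections $\sigma$ with $\sigma(j)\in\{2j-1,2j\}$, let

$$F_\sigma=\operatorname{conv}\{\mathbf{0},\mathbf{e}_{\sigma(1)},\dots,\mathbf{e}_{\sigma(N)}\}.$$

On this face, $f_0(\mathbf{x})=-\mathbf{e}^{\mathsf T}\mathbf{x}$. By Lemma 4.2, there are a cell $\Delta_\sigma$ and a point $\mathbf{x}_\sigma\in\Delta_\sigma\cap F_\sigma$ such that

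$$-1<f_0(\mathbf{x}_\sigma)<-1/2,\qquad g^0_{\Delta_\sigma}=f_0\ \text{ on }F_\sigma .$$

Suppose that $\Delta_\sigma=\Delta_{\sigma'}=\Delta$ and $\sigma(j)\ne\sigma'(j)$. Then $g^0_\Delta$ equals $-1$ at both $\mathbf{e}_{2j-1}$ and $\mathbf{e}_{2j}$. Hence

$$\min_{X_0}g^0_\Delta\le g^0_\Delta(\mathbf{m}_j)=-1<g^0_\Delta(\mathbf{x}_\sigma),$$

contrary to (4.1). The cover therefore has at least $2^N$ cells.

By Lemma 4.1(i), for some $\nu$ every relaxed cover with threshold $1/\nu$ has at least $2^N$ cells. Apply (4.3) with $v=\nu\delta$. ■

Together with Theorem 3.2, this shows that $2^N$ is the exact worst case for $N$ midpoint bisections when $r\ge2N$. The loss is not caused by a demand for high accuracy. For large $\nu$, the tolerance in this construction is about half the range of $f$ on $\Delta^1$.

### 4.3 Polynomial loss in fixed dimension

When $r$ is fixed, $S$ has only a bounded number of faces, so the preceding argument no longer suffices. Instead, we use a single face $F$ on which $f_0$ vanishes. By Lemma 4.2, suitable cells touching $F$ have objective functions that ignore the coordinates belonging to $F$. These cells see only a projection of $X_0$, whereas the standard bound can use those coordinates through the constraint $\mathbf{x}\in\Delta$.

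Two familiar ideas enter the construction. A projection can need many more inequalities than the polytope itself [12]. Also, a linear function can approximate the square root only over a bounded range of scales (cf. [10]).

**Theorem 4.4** *Let $k,n\ge1$, $r\ge3k$ and $\epsilon>0$. There is a smooth instance in $\mathbb{R}^r$ with tolerance $\epsilon$ such that:*

*(i) it has a standard certificate with $2kn$ leaves, consisting of edge splits;*

*(ii) every relaxed cover has at least $n^k$ cells.*

*Proof:* Name $3k$ of the components of $\mathbf{x}$ as $p_j,q_j,a_j$, $j=1,\dots,k$, and adjoin the coordinate $a_0=1-\mathbf{e}^{\mathsf T}\mathbf{x}$. This identifies $S$ with the standard simplex in $\mathbb{R}^{r+1}$, and affine functions on $S$ with linear functions on $\mathbb{R}^{r+1}$. We write $\mathbf{e}(p_j)$, and so on, for the unit vectors. A nonzero nonnegative vector is *normalized* by scaling it into $S$.

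*Construction of the model.* Let $\rho=4k^2$. For $j=1,\dots,k$ and $i=1,\dots,2n-1$, define

$$
\begin{aligned}
\mathbf{s}_{ji}&=\rho^{-i}\mathbf{e}(p_j)+\rho^{i}\mathbf{e}(q_j),\\
\mathbf{y}_{ji}&=\mathbf{s}_{ji}+\mathbf{e}(a_0)+\sum_{l=1}^{j}(k-l)\mathbf{e}(a_l)+\sum_{l=j+1}^{k}(2k-l)\mathbf{e}(a_l),\\
\mathbf{m}_j&=\frac1j\sum_{l=1}^j\mathbf{e}(a_l).
\end{aligned}
$$

Let $X_0$ be the intersection of $S$ with the cone generated by $\mathbf{m}_k$ and all the $\mathbf{y}_{ji}$. Take $\mathbf{c}=\mathbf{e}/r$ in the original coordinates, $\beta=0$, and

$$f_0(\mathbf{x})=k\sum_{j=1}^k\sqrt{p_jq_j}-a_0 .$$

This function is concave and positively homogeneous on the nonnegative orthant, and differentiable in its interior.

Write a point of $X_0$ as $\mu_0\mathbf{m}_k+\sum_{j,i}\mu_{ji}\mathbf{y}_{ji}$ with nonnegative coefficients, and put $\mu_j=\sum_i\mu_{ji}$ for $j\ge1$. Its coordinates satisfy

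$$a_0=\sum_{j=1}^k\mu_j,\qquad a_{l+1}-a_l=k\mu_l-a_0\quad(1\le l<k). \tag{4.4}$$

*The tree.* Starting from $S$, for $l=1,\dots,k-1$, split the edge joining $\mathbf{m}_l$ and $\mathbf{e}(a_{l+1})$ in the current cell at $\mathbf{m}_{l+1}$. The split point and all vertices off this edge satisfy $a_l=a_{l+1}$, so this is the splitting hyperplane. Let $C_l$ be the child with $a_l\le a_{l+1}$, and continue with the other child. Let $C_k$ be the last cell, on which $a_1\ge\dots\ge a_k$.

We claim that

$$k\mu_j\ge a_0\quad\text{on }X_0\cap C_j. \tag{4.5}$$

For $j<k$, this is immediate from (4.4). On $X_0\cap C_k$, we have $k\mu_l\le a_0$ for all $l<k$. The first identity in (4.4) then gives $k\mu_k\ge a_0$.

Next, subdivide each $C_j$ by successive splits at the $2n-1$ normalized points $\mathbf{s}_{ji}$. These lie on its edge joining $\mathbf{e}(p_j)$ and $\mathbf{e}(q_j)$. The resulting tree $\mathcal T$ has $2kn$ leaves.

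For a leaf $\Delta\subset C_j$, comparison at the vertices gives

$$g^0_\Delta(\mathbf{x})=k\,\ell(p_j,q_j)-a_0,$$

where $\ell$ is the linear function agreeing with $\sqrt{pq}$ at two consecutive points of the subdivided edge. By concavity, $\ell\ge\sqrt{pq}$ on that edge outside the interval between these two points. In particular, $\ell(\rho^{-i},\rho^i)\ge1$ for every $i=1,\dots,2n-1$. Using (4.5), we obtain

$$g^0_\Delta\ge k\mu_j-a_0\ge0\quad\text{on }X_0\cap\Delta .$$

This proves (b), and also $f_0\ge0$ on $X_0$. At $\mathbf{m}_k\in X_0$, both $f_0$ and $a_0$ vanish, so (a) holds as well.

*The lower bound.* Consider a finite cover of $S$ in which each cell satisfies (4.1) for an assigned function $\theta\in\{g^0_\Delta,t^0_\Delta\}$. Let

$$F=\operatorname{conv}\{\mathbf{e}(a_1),\dots,\mathbf{e}(a_k)\}.$$

Since $f_0=0$ on $F$, we can choose $\mathbf{x}^0\in F$ as in Lemma 4.2. For each of the $n^k$ tuples $I=(i_1,\dots,i_k)\in\{1,3,\dots,2n-1\}^k$, put

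$$\mathbf{d}_I=\sum_{j=1}^k\mathbf{s}_{j,i_j}+2k^2\mathbf{e}(a_0).$$

Then

$$f_0(\mathbf{x}^0+\tau\mathbf{d}_I)=-k^2\tau<0,\qquad\forall\tau>0. \tag{4.6}$$

Since the cover is finite, some cell $\Delta_I$ contains the normalized points $\mathbf{x}^0+\tau\mathbf{d}_I$ for a sequence $\tau\downarrow0$. It therefore contains $\mathbf{x}^0$. Let $\theta$ be its assigned function, and put $\kappa=-\theta(\mathbf{e}(a_0))$.

First, $\theta=0$ on $F$. For an interpolant, this follows from the choice of $\mathbf{x}^0$. For a tangent, homogeneity gives $\theta(\mathbf{x})=\nabla f_0(\mathbf{u})^{\mathsf T}\mathbf{x}$, where $\mathbf{u}$ is the centroid. Its coefficients on $a_1,\dots,a_k$ are zero, and $\kappa=1$.

Apply (4.1) along the above sequence, using (4.6). Letting $\tau\downarrow0$ gives $0\le\min_{X_0}\theta$. Since $\mathbf{m}_k\in X_0\cap F$, this minimum is zero. Thus $\theta(\mathbf{y}_{ji})\ge0$, and (4.1) also gives $\theta(\mathbf{d}_I)\le0$. These inequalities read

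$$\theta(\mathbf{s}_{ji})\ge\kappa\quad\text{for all }j,i,\qquad\sum_{j=1}^k\theta(\mathbf{s}_{j,i_j})\le2k^2\kappa. \tag{4.7}$$

For an interpolant, the last inequality is strict, by (4.6) and $\theta\le f_0$ on $\Delta_I$. Then $k\kappa<2k^2\kappa$, so $\kappa>0$. Thus $\kappa>0$ for both types of function, and (4.7) implies

$$\theta(\mathbf{s}_{j,i_j})\le2k^2\kappa,\qquad j=1,\dots,k. \tag{4.8}$$

Suppose that two different tuples have the same cell. In some position $j$, they have different odd entries $i$ and $i'$. Put $h=(i+i')/2$ and $d=|i-i'|/2\ge1$. Then $h$ is an integer between $1$ and $2n-1$, and

$$\mathbf{s}_{ji}+\mathbf{s}_{ji'}=(\rho^d+\rho^{-d})\mathbf{s}_{jh}.$$

By (4.7) and (4.8),

$$4k^2\kappa\ge\theta(\mathbf{s}_{ji})+\theta(\mathbf{s}_{ji'})\ge(\rho^d+\rho^{-d})\kappa>4k^2\kappa,$$

a contradiction. The cover therefore has at least $n^k$ cells. Lemma 4.1(ii) and the scaling (4.3) complete the proof. ■

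We can now combine the estimates. For an instance, consider the least number of cells in a triangulation of $\Delta^1$ all of whose cells satisfy $\widetilde w(\Delta)\ge z^*-\epsilon$. Let $\Pi(r,N)$ be the maximum of this number over instances in $\mathbb{R}^r$ having a standard certificate with at most $N+1$ leaves.

**Corollary 4.5** *For $r\ge3$ and $N\ge1$,*

$$\log\Pi(r,N)=\Theta\bigl(\min\{N,\ r\log(2+N/r)\}\bigr),$$

*with absolute constants. For fixed $r\ge3$, the function $\Pi(r,N)$ is $\Omega(N^{\lfloor r/3\rfloor})$ and $O(N^{\lceil r/2\rceil})$.*

*Proof:* The upper bounds follow from (3.2) and $\binom{a}{b}\le(ea/b)^b$.

Every triangulation counted in the definition is a relaxed cover with any threshold. If $N<2r$, Theorem 4.3 gives

$$\log_2\Pi(r,N)\ge\min\{N,\lfloor r/2\rfloor\}\ge N/6 .$$

If $N\ge2r$, apply Theorem 4.4 with $k=\lfloor r/3\rfloor\ge r/5$ and $n=\lfloor N/r\rfloor\ge2$. Since $2kn\le N+1$, we obtain

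$$\Pi(r,N)\ge\lfloor N/r\rfloor^{\lfloor r/3\rfloor}.$$

These two estimates give the lower bounds. ■

## 5 Concluding remarks

The lower bounds use the fact that cells lie inside $\Delta^1$, as they do under every subdivision rule. This restriction is essential. The following argument pushes vertices outward, in the manner of the $\gamma$-extension used for concavity cuts [4].

**Proposition 5.1** *Suppose that $f$ is concave on $\mathbb{R}^r$ and $f(\mathbf{x})/\|\mathbf{x}\|\to-\infty$ as $\|\mathbf{x}\|\to\infty$. Then every cell $\Delta$ with $w^\circ(\Delta)\ge z^*-\epsilon$ is contained in an $r$-simplex $\Delta'\subset\mathbb{R}^r$ with $\widetilde w(\Delta')\ge z^*-\epsilon$.*

*Proof:* Let $\zeta_1,\dots,\zeta_{r+1}$ be the barycentric coordinate functions of $\Delta$. There are multipliers $\mu_j\ge0$ such that

$$h=g_\Delta-\sum_j\mu_j\zeta_j\ge z^*-\epsilon\quad\text{on }X.$$

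If $X\cap\Delta\ne\emptyset$, this is linear programming duality. Otherwise, separation gives a nonnegative combination of the $\zeta_j$ that is negative on $X$, and a sufficiently large multiple will do.

We have $h\le g_\Delta\le f$ on $\Delta$. By the growth condition, we can move each vertex outward along the ray from the centroid until $f=h$ there. The new vertices span a simplex $\Delta'$ with the old centroid in its interior. Hence $\Delta'$ contains the old vertices, and $g_{\Delta'}=h$. ■

The functions (4.2) satisfy this growth condition. On the instances of Theorem 4.3, therefore, the relaxed bound needs $2^N$ simplices inside $\Delta^1$, but $N+1$ suffice if they may overlap and extend beyond it.

Our results concern the existence of certificates and give no rule for finding a smallest one. The smooth instances come from a limiting argument, so we have not estimated the size of their numerical data. Three questions remain open:

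1. What is the exact exponent of $N$ for fixed $r$? We do not know whether $\Pi(r,N)$ is linear in $N$ for $r=3,4,5$.
2. Do estimates like those of Theorem 3.2 hold when the cells must be the leaves of a tree?
3. Does the box relaxation of [6] suffer a comparable loss? Our lower bounds do not cover it.
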